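# Convergence of Extended LOBPCG at a Defective Extreme Eigenvalue

Claude

*Autonomous unpublished manuscript*

**Abstract.** For definite matrix pairs and hyperbolic quadratic matrix polynomials, the known asymptotic convergence factor of extended LOBPCG depends on a preconditioned condition number $\kappa$, but not on the length of the definiteness interval. We study what happens when this interval closes and a geometrically simple extreme eigenvalue becomes defective. For single-vector iterations with a fixed positive definite preconditioner, we prove a local linear rate that is uniform as the interval closes and is sharp for extended steepest descent. At the defective eigenvalue we improve it to an asymptotic bound for extended LOBPCG. There, an ideal preconditioner ($\kappa=1$) no longer guarantees superlinear convergence. For a matrix pair, every nonterminating run of basic LOBPCG started below the next eigenvalue reduces the eigenvalue error by a factor tending to exactly $1/3$. For a critically damped quadratic, the limit is the root of an explicit cubic. When $\kappa=1$, one additional search vector gives quadratic convergence.

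## 1 Introduction

Let
$$F(\lambda)=\lambda^2A+\lambda B+C,\qquad A\succeq0,$$
have Hermitian $n\times n$ coefficients, with $\det F\not\equiv0$. Matrix pairs are the case $A=0$. Suppose that a real number $\lambda_1$ satisfies
$$F(\lambda_1)\preceq0,\qquad \ker F(\lambda_1)=\operatorname{span}\{u\},\qquad \sigma:=u^HF'(\lambda_1)u\ge0,\tag{1.1}$$
with $u\neq0$. Let $\lambda_2$ be the smallest eigenvalue above $\lambda_1$, or $+\infty$ if there is none. For $x\notin\operatorname{span}\{u\}$, the function $x^HF(\lambda)x$ is convex and is negative at $\lambda_1$. It therefore has at most one root $\rho(x)>\lambda_1$, the Rayleigh quotient at $x$.

There are two cases.

1. *The definite case* $\sigma>0$. Here $F(\lambda)\prec0$ on an interval with right endpoint $\lambda_1$, the definiteness interval. This covers definite pairs and hyperbolic quadratics.
2. *The defective case* $\sigma=0$. The interval has shrunk to a point, and $\lambda_1$ has a Jordan chain of length two. This occurs for positive semi-definite pencils [12], for zero modes of the linear response problem [1], and at critical damping [7].

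The method $\mathrm{LOCG}(1,m)$ is the single-vector version of Knyazev's LOBPCG [8], extended by a Krylov subspace of degree $m$. Without the previous iterate it becomes extended steepest descent, $\mathrm{SD}(1,m)$ [5]. For a preconditioner $K\succ0$, let $\gamma$ and $\Gamma$ be the extreme positive eigenvalues of $-KF(\lambda_1)$, and put
$$\kappa=\Gamma/\gamma,\qquad \eta=1\big/T_m\!\left(\tfrac{\kappa+1}{\kappa-1}\right).$$
Here $T_m$ is the Chebyshev polynomial, and $\eta=0$ if $\kappa=1$. In the definite case, under a positivity hypothesis on the search subspaces, Benner and Liang [2] obtained
$$\rho_{i+1}-\lambda_1\le\Big(\frac{\eta^2}{2-\eta^2}\Big)^2(\rho_{i-1}-\lambda_1)+O\big((\rho_{i-1}-\lambda_1)^{3/2}\big)\tag{1.2}$$
for $\mathrm{LOCG}(1,m)$. The factor in (1.2) stays below one as the definiteness interval closes, and it vanishes for $\kappa=1$. Does it still describe the method in the limit, and if not, what replaces it?

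The analyses we know do not reach this limit. Estimate (1.2) builds on Samokish [15] and Ovtchinnikov [14], and Shen and Liang [16] have since treated blocks and longer histories. The algorithms and estimates for indefinite problems in [9, 10, 11] require a definitizing shift. All of these works concern semisimple eigenvalues. For other methods, defectiveness is known to matter. Newton-like eigensolvers generally slow down to linear convergence [17], and the factor $1/2$ appears for cyclic reduction at critical damping [7].

Our answer involves one new parameter. In the defective case, choose $u'$ with $F(\lambda_1)u'+F'(\lambda_1)u=0$, and define $\nu\in[0,1]$ by
$$\nu^2=\frac{u^HF'(\lambda_1)u'}{u^HAu+u^HF'(\lambda_1)u'}.\tag{1.3}$$
It does not depend on $K$, and $\nu=1$ for matrix pairs. Near $u$, the level sets of $\rho$ are ellipsoids whose centers move at the same order as their radii shrink. The number $\nu$ is the ratio of the two speeds. For nonterminating runs with $\rho_0<\lambda_2$, we prove the following in the defective case.

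- Over two steps, both methods eventually reduce $\rho_i-\lambda_1$ by the factor $q_{\rm SD}^2+o(1)$ or better, where
$$q_{\rm SD}=\frac{\eta+\nu\sqrt{(1+\eta)/2}}{1+\nu\sqrt{(1+\eta)/2}}.\tag{1.4}$$
This is sharp for $\mathrm{SD}(1,m)$ for every $m$, $\kappa>1$ and $\nu$. With a suitable error measure, the bound holds uniformly for nearby definite problems.
- $\mathrm{LOCG}(1,m)$ satisfies an asymptotic bound $q_{\rm CG}$, which is smaller than $q_{\rm SD}$ unless both vanish.
- If $\kappa=1$, the error ratios of $\mathrm{LOCG}(1,1)$ converge to the unique root $q_*\in[0,1/3]$ of
$$q^2(3-q)=\nu^2(1-q)^3.\tag{1.5}$$
For matrix pairs, $q_*=1/3$.

Section 2 gives the framework and its convergence analysis, and Section 3 specializes it to pairs and quadratics. Section 4 contains two examples, which establish sharpness and the existence of nonterminating runs. Section 5 concludes. Two technical arguments are deferred to Appendices A and B.

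**Notation.** We write $\mathcal K_m(M,x)=\operatorname{span}\{x,Mx,\dots,M^mx\}$, and $(c,e)$ for the column vector with first entry $c$ and remaining part $e$. For real $\zeta$, we put $\zeta^+=\max\{\zeta,0\}$. Arithmetic is exact throughout.

## 2 Generic Framework and Convergence Analysis

**Algorithm 2.1.** Given $K\succ0$, $m\ge1$ and $x_0$ for which $\rho_0=\rho(x_0)$ exists, set $x_{-1}=0$. Step $i=0,1,\dots$ is as follows.

1. Take $\mathcal Z_i=\mathcal K_m(KF(\rho_i),x_i)$ for $\mathrm{SD}(1,m)$. Add $\operatorname{span}\{x_{i-1}\}$ for $\mathrm{LOCG}(1,m)$.
2. If $u\in\mathcal Z_i$, the projected problem contains the exact eigenpair, and the run *terminates*.
3. Otherwise let $Z_i$ be a basis matrix of $\mathcal Z_i$. Let $\rho_{i+1}$ be the smallest eigenvalue of $Z_i^HF(\lambda)Z_i$ above $\lambda_1$, and let $x_{i+1}$ be a corresponding Ritz vector.

In item 3, the projected polynomial is negative definite at $\lambda_1$ but not at $\rho_i$. Hence $\rho_{i+1}\le\rho_i$ exists, and the projected polynomial is negative semi-definite on $[\lambda_1,\rho_{i+1}]$. With $r_i=F(\rho_i)x_i$ we have
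$$r_{i+1}\perp\mathcal Z_i.\tag{2.1}$$
Write $t_i=\rho_i-\lambda_1$ and $q_i=t_{i+1}/t_i$, with $t_{i+1}=0$ if step $i$ terminates.

Global convergence follows by the argument of [2, Theorem 2.1], which we include for completeness.

**Theorem 2.1.** *If $\rho_0<\lambda_2$ and the run does not terminate, then $\rho_i\to\lambda_1$.*

*Proof.* Suppose $\rho_i\to\hat\rho>\lambda_1$. Let $\hat x$ be a limit point of the normalized iterates, and put $\hat r=F(\hat\rho)\hat x$. Passing to the limit shows that $[\hat x,K\hat r]^HF(\hat\rho)[\hat x,K\hat r]\preceq0$. The first diagonal entry of this matrix is zero, so the off-diagonal entry $\hat r^HK\hat r$ is zero. Thus $\hat\rho\in(\lambda_1,\lambda_2)$ is an eigenvalue, a contradiction. ∎

For the local analysis, apply a congruence with $K^{1/2}U$, where $U$ is a suitable unitary matrix. We may then assume that $K=I$ and $u=(1,0)$, so that
$$F(\lambda_1+t)=\begin{bmatrix}\sigma t+at^2&g_t^H\\ g_t&-H_t\end{bmatrix},\qquad g_t=tb+O(t^2),\quad H_t=H+O(t).$$
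Here $a\ge0$, and $H\succ0$ has extreme eigenvalues $\gamma$ and $\Gamma$.

We assume from now on that $\omega^2:=a+b^HH^{-1}b>0$. This is automatic if $A\succ0$. It is also automatic in the defective case, because $\sigma=\omega=0$ would give $F(\lambda)u\equiv0$. Define
$$\langle v,v'\rangle=\frac{v^HHv'}{\omega^2},\qquad |v|=\langle v,v\rangle^{1/2},\qquad z=H^{-1}b,\qquad \nu=|z|\le1,\qquad s=\frac{\sigma}{\omega^2}.$$
For $s=0$ this agrees with (1.3), since we may take $u'=(0,z)$.

The Schur complement of $-H_t$ is
$$\sigma t+at^2+g_t^HH_t^{-1}g_t=\omega^2t(t+s)+O(t^3).\tag{2.2}$$
Thus a small $s$ is, to first order, the length of the definiteness interval. We measure the error by
$$\varepsilon_i=\sqrt{t_i(t_i+s)},\qquad t_i\le\varepsilon_i\le t_i+s/2.$$

Let $\Lambda$ be an upper bound for $\|A\|$, $\|F'(\lambda_1)\|$, $\Gamma$, $1/\gamma$ and $1/\omega$ in these coordinates. *The constants in $O(\cdot)$ and the meaning of "sufficiently small" depend only on $m$ and $\Lambda$.* In particular, they stay uniform when $K$ is fixed and $F$ tends to a defective problem.

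Finally, let $p$ be the Chebyshev polynomial of degree $m$ for $[\gamma,\Gamma]$, scaled so that $p(0)=1$. If $\kappa=1$, take $p(h)=1-h/\gamma$. The matrix $H$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and $|p(H)v|\le\eta|v|$ for all $v$.

All our rates come from the following relations between successive iterates.

**Lemma 2.1.** *Let $t_i$ be sufficiently small. Then $x_i$ can be scaled to $(1,e_i)$, and there are $\pi_i>0$ and $w_i$ with $|w_i|=1$ such that*
$$e_i=\varepsilon_iw_i+t_iz+O(t_i\varepsilon_i),\tag{2.3}$$
$$F(\rho_i)^kx_i=\pi_i\big[(0,(-H)^kw_i)+O(\varepsilon_i)\big],\qquad1\le k\le m.\tag{2.4}$$
*If step $i$ does not terminate, then*
$$\langle w_{i+1},H^kw_i\rangle=O(\varepsilon_i),\qquad 1\le k\le m,\tag{2.5}$$
$$\langle w_{i+1},w_i\rangle=\langle w_{i+1},p(H)w_i\rangle+O(\varepsilon_i),\qquad|\langle w_{i+1},w_i\rangle|\le\eta+O(\varepsilon_i).\tag{2.6}$$
*If moreover $j\le i$, $x_j\in\mathcal Z_i$ and $t_j$ is sufficiently small, then*
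$$\varepsilon_{i+1}=\varepsilon_j\langle w_{i+1},w_j\rangle+(t_j-t_{i+1})\langle w_{i+1},z\rangle+O(t_j\varepsilon_j).\tag{2.7}$$

*Proof.* Write $t=t_i$. Since $H_t\succ0$ and $x_i^Hr_i=0$, the first entry of $x_i$ is nonzero. Put $W=e_i-H_t^{-1}g_t$. Completing the square in $x_i^Hr_i=0$ shows that $W^HH_tW$ equals (2.2). Hence $\pi_i:=|W|=\varepsilon_i(1+O(t))$, and $w_i=W/\pi_i$ satisfies (2.3).

The lower part of $r_i$ is $-H_tW$. Since $x_i^Hr_i=0$, it follows that
$$r_i=\pi_i\,(e_i^HH_tw_i,\,-H_tw_i).\tag{2.8}$$
Together with $F(\rho_i)=\operatorname{diag}(0,-H)+O(t)$, this gives (2.4). Inserting (2.4) into $r_{i+1}^HF(\rho_i)^kx_i=0$ gives (2.5). Then (2.6) follows from $p(0)=1$.

By (2.1), $r_{i+1}\perp x_j-x_{i+1}=(0,e_j-e_{i+1})$. Thus (2.8) gives $\langle w_{i+1},e_j-e_{i+1}\rangle=O(t_j\varepsilon_j)$. Substituting (2.3) yields (2.7). ∎

Put $\zeta_i=\operatorname{Re}\langle w_i,z\rangle$. The term containing $z$ in (2.7) is asymptotically negligible for fixed $s>0$, but it is of leading order for $s=0$.

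**Theorem 2.2.** *Let $s\ge0$. For $\mathrm{SD}(1,m)$ and $\mathrm{LOCG}(1,m)$, if $t_i$ is sufficiently small and steps $i$ and $i+1$ do not terminate, then*
$$\varepsilon_{i+2}\le\big(q_{\rm SD}^2+O(\varepsilon_i)\big)\,\varepsilon_i,$$
*with $q_{\rm SD}$ as in (1.4).*

*Proof.* The derivative of $\sqrt{t(t+s)}$ is at least one, so $0\le t_i-t_{i+1}\le\varepsilon_i-\varepsilon_{i+1}$. By (2.6) and the real part of (2.7),
$$\varepsilon_{i+1}\le\eta\varepsilon_i+(\varepsilon_i-\varepsilon_{i+1})\zeta_{i+1}^++O(\varepsilon_i^2).$$
Therefore
$$\frac{\varepsilon_{i+1}}{\varepsilon_i}\le f(\zeta_{i+1}^+)+O(\varepsilon_i),\qquad f(\zeta)=\frac{\eta+\zeta}{1+\zeta}.\tag{2.9}$$
Again by (2.6),
$$\zeta_{i+1}^++\zeta_{i+2}^+\le\nu\max\{1,|w_{i+1}+w_{i+2}|\}\le\nu\sqrt{2+2\eta}+O(\varepsilon_i).$$
On $[0,\infty)$ the function $f$ is nonnegative, increasing and concave, so $f(\zeta)f(\zeta')\le f((\zeta+\zeta')/2)^2$. Multiplying two instances of (2.9) completes the proof. ∎

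**Remark 2.1.** For fixed $s>0$, the classical estimates are eventually better than Theorem 2.2. The gain here is that the neighborhood of validity does not shrink with $s$. Example 4.1 shows that no smaller constant is possible for $\mathrm{SD}(1,m)$.

Next we use the previous iterate. For $q\in[0,1]$, let $\zeta_\nu(q)$ be the nonnegative root of the quadratic equation
$$\zeta^2=\nu^2\Big(1-\frac{2(1-q)(1+\zeta)}{3-q}\Big),\tag{2.10}$$
and put $D_\nu(q)=(1-q)(1+\zeta_\nu(q))$. Define $q_{\rm CG}$ as the largest $q\in[0,1]$ such that
$$1-D_\nu(q)\le\eta\sqrt{1-\tfrac12(1+q)D_\nu(q)}.\tag{2.11}$$
The radicand is nonnegative because $\zeta_\nu\le1$. The inequality holds at $q=0$ and fails at $q=1$.

**Theorem 2.3.** *Let $s=0$. Every nonterminating run of $\mathrm{LOCG}(1,m)$ with $\rho_0<\lambda_2$ satisfies*
$$\limsup_{i\to\infty}\,(\rho_i-\lambda_1)^{1/i}\le q_{\rm CG}.$$
*Moreover, $q_{\rm CG}<q_{\rm SD}$ unless $\eta=\nu=0$.*

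*Proof.* Let $q$ be the upper limit. We claim that there are real numbers $\bar\zeta$, $D>0$ and $h\ge1/D$ such that
$$D\le(1-q)(1+\bar\zeta),\tag{2.12}$$
$$\bar\zeta^{\,2}\le\nu^2\Big(1-\frac{2D}{3-q}\Big),\tag{2.13}$$
$$2(h-1)^2\le\eta^2\big(2h^2-h-q/D\big).\tag{2.14}$$
These claims are proved in Appendix B.

If $D>D_\nu(q)$, then (2.12) gives $\bar\zeta>\zeta_\nu(q)$, while (2.13) and (2.10) give $|\bar\zeta|\le\zeta_\nu(q)$. Hence $D\le D_\nu(q)$.

If $D_\nu(q)\ge1$, then (2.11) holds trivially. Otherwise $h\ge h_0:=1/D_\nu(q)>1$, and (2.14) implies
$$\eta^2\ge\frac{2(h-1)^2}{2h^2-h-qh_0}.$$
The right-hand side increases for $h\ge h_0$, since its derivative has the sign of $3h-1-2qh_0$. Replacing $h$ by $h_0$ gives (2.11). Thus $q\le q_{\rm CG}$.

For the comparison, evaluate everything at $q_{\rm CG}$. By (2.11), $D_\nu\ge1-\eta$, strictly if $\eta>0$. By (2.10), $\zeta_\nu^2\le\nu^2(1+\eta)/2$, strictly if $\nu>0$. The assertion now follows from
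$$1-q_{\rm CG}=\frac{D_\nu}{1+\zeta_\nu},\qquad 1-q_{\rm SD}=\frac{1-\eta}{1+\nu\sqrt{(1+\eta)/2}}.\qquad∎$$

**Remark 2.2.** For $\nu=0$, (2.11) gives $q_{\rm CG}^2=\eta^2/(2-\eta^2)$, the factor per step in (1.2). The square appears because $t_i\approx\varepsilon_i^2/s$ in the final phase of the definite case. For $\eta=0$, the equation $D_\nu(q_{\rm CG})=1$ reduces to (1.5), so $q_{\rm CG}=q_*$.

For $m=1$ and $\kappa=1$, this upper bound is the exact rate of every run. The reason is that the iteration reduces to a map in the plane. On the quarter disk
$$\Omega_\nu=\{(X,Y):X,Y\ge0,\ X^2+Y^2\le\nu^2\},$$
write $R=\sqrt{\nu^2-X^2-Y^2}$ and $N=1+X+Y$, and define
$$\Psi(X,Y)=\big(Y,\psi(X,Y)\big),\qquad\psi(X,Y)=\frac{R\,(1+Y)}{\sqrt{N^2+R^2}}.\tag{2.15}$$

**Theorem 2.4.** *Let $0<\nu_0\le1$ and $\tau>0$. There are $\delta>0$ and an integer $L$, depending only on $\nu_0$ and $\tau$, and $t_*>0$, depending also on $\Lambda$, with the following property. Let $\nu\ge\nu_0$ and $\kappa\le1+\delta$. If a run of $\mathrm{LOCG}(1,1)$ reaches an index $i\ge L$ with $t_{i-L}\le t_*$ and $s\le\delta t_i$, then*
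$$|q_i-q_*|\le\tau.$$
*In particular, if $s=0$ and $\kappa=1$, then for any $\nu\in[0,1]$, every nonterminating run with $\rho_0<\lambda_2$ satisfies*
$$\lim_{i\to\infty}\frac{\rho_{i+1}-\lambda_1}{\rho_i-\lambda_1}=q_*.$$

*Proof.* We choose $L$ and $\delta$ at the end. Given $\delta$, take $t_*$ so small that the relative errors in Lemma 2.1 are at most $\delta$. In this proof, $\approx$ means equality up to an absolute constant times $\delta$. Put
$$\xi_{k+1}=\frac{q_k}{1-q_k}\ge0.$$

Consider a nonterminating step $k$ with $i-L\le k\le i$. We have $\eta\le\delta$ and $s\le\delta t_k$, so (2.6) and (2.7) give
$$\langle w_{k+1},w_k\rangle\approx0,\qquad q_k\approx(1-q_k)\langle w_{k+1},z\rangle.$$
Since $|z|\le1$, it follows that $q_k\le2/3$ for small $\delta$, and that $\langle w_{k+1},z\rangle\approx\xi_{k+1}$. By (2.3),
$$d_k:=\frac{e_k-e_{k+1}}{t_k-t_{k+1}}\approx(1+\xi_{k+1})w_k-\xi_{k+1}w_{k+1}+z.\tag{2.16}$$

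Now fix $j$ with $i-L+2\le j\le i$. Put $X=\xi_{j-1}$, $Y=\xi_j$, $N=1+X+Y$ and $R^2=\nu^2-X^2-Y^2$, where $R^2$ may for now be slightly negative. The vector $z_\perp=z-Xw_{j-1}-Yw_j$ has inner products $\approx0$ with $w_{j-1}$ and $w_j$, and $|z_\perp|^2\approx R^2$. By (2.16), $d_{j-1}\approx Nw_{j-1}+z_\perp$. Hence
$$|d_{j-1}|^2\approx N^2+R^2,\qquad\langle d_{j-1},z\rangle\approx XN+R^2,\qquad\langle d_{j-1},w_j\rangle\approx0.\tag{2.17}$$

Let $\mathcal V=\operatorname{span}\{w_j,d_{j-1}\}$. We show that
$$\xi_{j+1}^2\approx\operatorname{dist}(z,\mathcal V)^2.\tag{2.18}$$
By (2.4) and $\kappa\le1+\delta$, we have $(1,e)\in\mathcal Z_j$ exactly when $e-e_j\in\operatorname{span}\{\tilde w_j,d_{j-1}\}$, for a certain vector $\tilde w_j\approx w_j$. This basis is well conditioned by (2.17). Every bounded vector in its span is therefore $\approx$ a vector of $\mathcal V$.

If step $j$ terminates, this applies to $e_j/t_j\approx w_j+z$, and both sides of (2.18) are $\approx0$. Otherwise it applies to $d_j$, so by (2.16) the vector $z-\xi_{j+1}w_{j+1}$ is $\approx$ a vector of $\mathcal V$. We know that $\langle w_{j+1},w_j\rangle\approx0$. Also $\langle w_{j+1},d_{j-1}\rangle\approx0$, by (2.8) and $r_{j+1}\perp x_j-x_{j-1}$. This proves (2.18).

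Combining (2.17) and (2.18) gives
$$\xi_{j+1}^2\approx\nu^2-Y^2-\frac{(XN+R^2)^2}{N^2+R^2}=\frac{R^2(1+Y)^2}{N^2+R^2}.\tag{2.19}$$
Let $P_j=(\xi_{j-1},\xi_j)$, and let $\hat P_j$ be the nearest point of $\Omega_\nu$. By $R^2\approx|z_\perp|^2$ and (2.19), both $P_j-\hat P_j$ and $P_{j+1}-\Psi(\hat P_j)$ tend to zero uniformly as $\delta\to0$.

By Lemma A.1, $\Psi^\ell\to(\xi_*,\xi_*)$ as $\ell\to\infty$, where $\xi_*=q_*/(1-q_*)$. The convergence is uniform on $\Omega_\nu$ and in $\nu\in[\nu_0,1]$. Choose $\ell\ge1$ so that the error is at most $\tau/2$, and put $L=\ell+1$. By uniform continuity of $\Psi$, a sufficiently small $\delta$ then gives $|\xi_{i+1}-\xi_*|\le\tau$. Hence $|q_i-q_*|\le\tau$.

For $\nu>0$, the last assertion follows from this and Theorem 2.1. For $\nu=0$, it follows from (2.9). ∎

The obstruction is the direction $z$, which the search subspace fails to retain. It can be supplied through $KF'(\rho_i)x_i$, a vector familiar from the Olsen correction [13].

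**Theorem 2.5.** *Let $s\ge0$, and enlarge $\mathcal Z_i$ by $\mathcal K_{m-1}(KF(\rho_i),KF'(\rho_i)x_i)$. If $t_i$ is sufficiently small and step $i$ does not terminate, then*
$$\varepsilon_{i+1}\le\frac{\eta(1+\nu)}{1+\eta\nu}\,\varepsilon_i+O(\varepsilon_i^2).$$
*Thus, for $m=1$ and $\kappa=1$, one additional vector gives $\varepsilon_{i+1}=O(\varepsilon_i^2)$.*

*Proof.* Lemma 2.1 and (2.9) remain valid for the larger subspace. For $1\le k\le m$, the vector $F(\rho_i)^{k-1}F'(\rho_i)x_i$ has a bounded first entry and lower part $(-1)^{k-1}H^kz+O(\varepsilon_i)$. By (2.1) and (2.8), $\langle w_{i+1},H^kz\rangle=O(\varepsilon_i)$. Hence
$$\zeta_{i+1}=\operatorname{Re}\langle w_{i+1},p(H)z\rangle+O(\varepsilon_i)\le\eta\nu+O(\varepsilon_i).$$
Now apply (2.9). ∎

## 3 Application to Semi-definite Pairs and Critically Damped Quadratic Polynomials

### 3.1 Semi-definite matrix pairs

Let $A=0$, so that $a=0$ and $\nu=1$. One defective instance is the linear response pencil
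$$F(\lambda)=\lambda\begin{bmatrix}0&I\\I&0\end{bmatrix}-\begin{bmatrix}M_1&0\\0&M_2\end{bmatrix},$$
where $M_2\succ0$, and $M_1\succeq0$ has a one-dimensional kernel.

**Theorem 3.1.** *Let $F$ be a regular Hermitian pencil satisfying (1.1) with $\sigma=0$. Consider nonterminating runs with a fixed $K\succ0$ and $\rho_0<\lambda_2$.*

1. *For $\mathrm{SD}(1,m)$ and $\mathrm{LOCG}(1,m)$,*
$$\rho_{i+2}-\lambda_1\le\big(\sqrt{2+2\eta}-1\big)^2(\rho_i-\lambda_1)+O\big((\rho_i-\lambda_1)^2\big).$$
2. *For $\mathrm{LOCG}(1,m)$, $\limsup(\rho_i-\lambda_1)^{1/i}$ is at most the largest root in $[1/3,1)$ of*
$$(3q-1)^2=\eta^2(3-q)(1-q+2q^2).$$
3. *For $\mathrm{LOCG}(1,1)$ with $\kappa=1$, we have $(\rho_{i+1}-\lambda_1)/(\rho_i-\lambda_1)\to1/3$.*

*Proof.* With $c=\sqrt{(1+\eta)/2}$, formula (1.4) becomes $(2c^2-1+c)/(1+c)=2c-1$. Equation (2.10) gives $\zeta_1(q)=(1+q)/(3-q)$, so (2.11) reads
$$3q-1\le\eta\sqrt{(3-q)(1-q+2q^2)}.$$
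Finally, $q=1/3$ solves (1.5). Apply Theorems 2.1–2.4. ∎

As $\eta\to1$, these formulas give $1-q_{\rm SD}\sim(1-\eta)/2$ and $1-q_{\rm CG}\sim1-\eta$. So the twofold gain over steepest descent expressed by (1.2) survives. As $\eta\to0$, the two factors tend to $\sqrt2-1$ and $1/3$.

### 3.2 Critically damped quadratic polynomials

Let $A\succ0$ and $\sigma=0$, so that $F$ lies on the boundary of the hyperbolic class. Then $0\le\nu<1$, and Theorems 2.1–2.5 apply with $\varepsilon_i=\rho_i-\lambda_1$.

We have $\nu=0$ exactly when $F'(\lambda_1)u=0$. This holds, for example, if $A$, $B$ and $C$ are simultaneously diagonalizable by congruence. By Theorem 2.4, this is the only case in which a nonterminating run of $\mathrm{LOCG}(1,1)$ with $\kappa=1$ converges to $\lambda_1$ superlinearly. Otherwise the limiting ratio $q_*$ lies strictly between $0$ and $1/3$, and it increases with $\nu$.

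## 4 Examples

Both examples are treated analytically. They are real and have $K=I$ and $\lambda_1=0$.

**Example 4.1 (sharpness of $q_{\rm SD}$).** Fix $m\ge1$, $0<\gamma<\Gamma$ and $\nu\in[0,1]$. We construct nonterminating runs of $\mathrm{SD}(1,m)$, with $t_0$ arbitrarily small, such that
$$q_i=q_{\rm SD}+O(t_0)\quad\text{for all }i.\tag{4.1}$$
Constants here may depend on all the fixed data. We start from the classical extremal vectors for the conjugate gradient method; compare [4, 6].

Let $\gamma=h_0<\dots<h_m=\Gamma$ be the points where $p(h_k)=(-1)^k\eta$. Put $H=\operatorname{diag}(h_k)$ and $\langle v,v'\rangle=v^THv'$. Define unit vectors $v$ and $v'$ by
$$v_k>0,\qquad v_k^{-2}\propto h_k^2\prod_{l\ne k}|h_k-h_l|,\qquad v_k'=(-1)^kv_k.$$
By the formula for divided differences, the solutions of the Vandermonde system
$$\sum_kh_k^{j+1}c_k=0,\qquad1\le j\le m,\tag{4.2}$$
are the multiples of $(v_kv_k')_k$. In particular, $\langle v',v\rangle=\langle v',p(H)v\rangle=\eta$.

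Set $z=\nu(v+v')/|v+v'|$, $b=Hz$ and
$$F(\lambda)=\lambda^2(1-\nu^2)I+\lambda\begin{bmatrix}0&b^T\\b&0\end{bmatrix}-\begin{bmatrix}0&0\\0&H\end{bmatrix}.$$
Then $s=0$, $\omega=1$ and $\langle v,z\rangle=\langle v',z\rangle=\zeta:=\nu\sqrt{(1+\eta)/2}$. Choose $x_0$ on the level set $\rho=t_0$ so that $w_0=v$.

For a unit vector $w$ with nonzero entries, let $\iota(w)$ be the normalization of $(v_kv_k'/w_k)_k$. This map is a smooth involution, and it exchanges $v$ and $v'$. Suppose that $w_i$ lies in a small fixed neighborhood of $v$ or $v'$.

The vectors $H^kw_i$, $1\le k\le m$, are then uniformly independent and orthogonal to $\iota(w_i)$. By (2.4), termination would force $\langle\iota(w_i),e_i\rangle=O(t_i^2)$. But (2.3) shows that $\langle\iota(w_i),e_i\rangle/t_i$ is close to $\eta+\zeta>0$. So step $i$ does not terminate.

By (2.5) and (4.2), $w_{i+1}=\pm\iota(w_i)+O(t_i)$. The minus sign would make the right-hand side of (2.7) negative, so the plus sign holds. Consequently $w_{i+2}=w_i+O(t_i)$. The partial sums of $t_i$ are $O(t_0)$ by Theorem 2.2. By induction, $w_i$ stays within $O(t_0)$ of $v$ and $v'$ alternately. Equation (2.7) now reads $q_i=\eta+(1-q_i)\zeta+O(t_0)$, which is (4.1).

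For matrix pairs, therefore, no choice of $m$ and $\kappa>1$ brings the worst-case factor of $\mathrm{SD}(1,m)$ below $\sqrt2-1$.

**Example 4.2 (the factor $1/3$).** Let $b=(1,0,0)^T$, $J=\operatorname{diag}(0,1,-1)$, $0\le s<1$ and
$$F(\lambda)=\lambda\begin{bmatrix}s&b^T\\b&J\end{bmatrix}-\begin{bmatrix}0&0\\0&I_3\end{bmatrix}.$$
The eigenvalues are $-1,-s,0,1$. We have $\kappa=\nu=\omega=1$ and $z=b$. Start $\mathrm{LOCG}(1,1)$ at $x_0=(1,\mu(z+v))$, where $v=(1,1,1)^T/\sqrt3$ and $\mu>0$ is small.

First let $s=0$, so that $t_0=\mu$ and $w_0=v+O(\mu)$. We show that the run never terminates. The lower part of $r_i$ is $r_i'=t_i(b+Je_i)-e_i$. Step 0 does not terminate, because $e_0$ and $r_0'$ are independent. The difference $d=e_1-e_0$ is a nonzero multiple of $v+O(\mu)$, and $b+Je_0\in\operatorname{span}\{e_0,e_1\}$. Hence
$$\det[e_0,e_1,r_1']=t_1\det[e_0,d,Jd]\ne0,$$
since $\det[z,v,Jv]=-2/3$. Thus step 1 does not terminate either.

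The argument for (2.18), with $\mathcal V=\operatorname{span}\{w_0\}$, gives $\xi_1\to\sqrt{2/3}$ as $\mu\to0$. Formula (2.19) applies at $j=1$ with $X=1/\sqrt3$, and gives $\xi_2\to0$. At the point $(\sqrt{2/3},0)$ we have $R>0$, so by (A.1) all its images under $\Psi$ have positive second coordinate. By (2.19), the run survives any prescribed number of steps if $\mu$ is small enough. Theorem 2.4 with $\tau<1/3$ then excludes termination at every later step. Therefore $q_i\to1/3$.

Now keep this $x_0$ and let $s>0$. The pair is definite, and the leading factor in (1.2) is zero. Nevertheless, the first index $i(s)$ with $t_i\le s$ satisfies
$$i(s)=(1+o(1))\log_3(1/s)\qquad(s\to0).\tag{4.3}$$

Indeed, each fixed iterate depends continuously on $s$ at $s=0$, because the search vectors are independent and the Ritz value is simple. For any $\tau>0$, Theorem 2.4 therefore gives $|q_i-1/3|\le\tau$ from an index independent of small $s$ until $t_i<s/\delta$. By Theorem 2.2, the number of remaining steps is bounded independently of $s$. Letting $\tau\to0$ proves (4.3).

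## 5 Conclusions

When the definiteness interval closes, single-vector extended LOBPCG remains at least linearly convergent, but the bounds acquire a dependence on the Jordan chain through $\nu$. We have determined the sharp worst-case factor of $\mathrm{SD}(1,m)$ and the exact limiting factor of ideally preconditioned $\mathrm{LOCG}(1,1)$. By (4.3), the latter can also govern arbitrarily many steps on strictly definite problems.

The bound $q_{\rm CG}$ is attained for $m=1$ and $\kappa=1$. We do not claim that it is sharp for $\kappa>1$ or $m\ge2$. Block methods and kernels of higher dimension are not covered.

## Appendix A. A lemma on the planar map

**Lemma A.1.** *Let $0<\nu\le1$. The map (2.15) sends $\Omega_\nu$ into itself, and $\Psi^\ell\to P_*=(\xi_*,\xi_*)$ as $\ell\to\infty$, where $\xi_*=q_*/(1-q_*)$. The convergence is uniform on $\Omega_\nu$ and for $\nu$ in compact subsets of $(0,1]$.*

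*Proof.* Put
$$X'=\psi(X,Y)=\frac{R(1+Y)}{\sqrt{N^2+R^2}},\qquad R'=\frac{XN+R^2}{\sqrt{N^2+R^2}}.\tag{A.1}$$
Lagrange's identity gives $X'^2+R'^2=X^2+R^2$. Thus $(Y,X')\in\Omega_\nu$, and $R'$ is the value of $R$ at this point.

Every orbit enters the interior of $\Omega_\nu$. If $R>0$, then $X',R'>0$, so the second image is interior. If $R=0<X$, then $R'>0$. If $R=X=0$, then the next point has first coordinate $\nu>0$.

Consider the function
$$V(X,Y)=\frac{XYR}{(1+X+Y)^2},$$
which is positive in the interior and zero on the boundary. In the interior, (A.1) gives
$$X(1+Y)+X'^2=\frac{(1+Y)\,N\,(XN+R^2)}{N^2+R^2}=\frac{NX'R'}{R}.$$
Consequently
$$\frac{V(Y,X')}{V(X,Y)}=\frac{(1+Y+X'^2/X)(1+Y+X)}{(1+Y+X')^2}=1+\frac{(1+Y)(X-X')^2}{X(1+Y+X')^2}.$$
So $V$ is nondecreasing along orbits, with equality in the interior only if $X'=X$.

Suppose that $V$ is positive and constant along the orbit of $(X,Y)$. Then $\psi(X,Y)=X$ and $\psi(Y,X)=Y$. Dividing these equations gives $X(1+X)=Y(1+Y)$, so $X=Y$. The equation $\psi(X,X)=X$ reduces to $X^2(3+2X)=\nu^2$, which is (1.5) with $X=q/(1-q)$. Hence $(X,Y)=P_*$.

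By continuity and monotonicity, $V$ is positive and constant along the orbit of any limit point of any orbit. Thus all orbits converge to $P_*$, and $P_*$ is the unique maximizer of $V$.

Finally, $V\circ\Psi^\ell$ increases pointwise to $V(P_*)$ on the compact set $\{(\nu,P):\nu_0\le\nu\le1,\ P\in\Omega_\nu\}$, and the limit is continuous. By Dini's theorem the convergence is uniform. Uniqueness of the maximizer and compactness then give uniform convergence of $\Psi^\ell$. ∎

## Appendix B. Claims in the proof of Theorem 2.3

Here $\varepsilon_i=t_i\to0$. Put
$$y_i=1+\zeta_i,\qquad D_i=(1-q_i)y_{i+1}.$$
By (2.7) with $j=i$,
$$\operatorname{Re}\langle w_{i+1},w_i\rangle=1-D_i+o(1).\tag{B.1}$$
Hence (2.6) gives $2\ge y_{i+1}\ge D_i\ge1-\eta-o(1)$. After discarding finitely many indices, $y_i$ and $D_i$ are bounded away from zero.

Put $\theta_i=q_iy_{i+1}/y_i$. Then $(1-q_{i-1}q_i)y_{i+1}=D_i+\theta_iD_{i-1}$, and (2.7) with $j=i-1$ gives
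$$\operatorname{Re}\langle w_{i+1},w_{i-1}\rangle=1-D_i-\theta_iD_{i-1}+o(1).\tag{B.2}$$

We take means over $i\le M$, along a sequence $M\to\infty$ for which $t_M^{1/M}\to q$. The geometric means of $q_i$ and of $\theta_i$ both tend to $q$, by telescoping. Passing to a subsequence, we may assume that

- the arithmetic mean of $\zeta_i$ tends to $\bar\zeta$;
- the geometric mean of $D_i$ tends to $D>0$;
- the arithmetic mean of $1/D_i$ tends to $h$.

By the arithmetic–geometric mean inequality, $h\ge1/D$. For the same reason, the arithmetic means of $D_i$, $\theta_iD_{i-1}$ and $\theta_i/D_i$ have lower limits at least $D$, $qD$ and $q/D$, respectively.

*Proof of (2.12).* The geometric mean of $1-q_i$ is at most its arithmetic mean, which is at most one minus the geometric mean of $q_i$. The geometric mean of $y_{i+1}$ is at most its arithmetic mean. Multiply the two bounds and pass to the limit. ∎

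*Proof of (2.13).* Let $\alpha=1/(3-q)$ and $\beta=1-2\alpha\ge0$. By the Cauchy–Schwarz inequality, (B.1) and (B.2),
$$\begin{aligned}(\alpha\zeta_{i-1}+\beta\zeta_i+\alpha\zeta_{i+1})^2&\le\nu^2|\alpha w_{i-1}+\beta w_i+\alpha w_{i+1}|^2\\&=\nu^2\big[1-2\alpha\beta(D_{i-1}+D_i)-2\alpha^2(D_i+\theta_iD_{i-1})\big]+o(1).\end{aligned}$$
Average over $i$, using convexity of the square on the left. Since $4\alpha\beta+2\alpha^2(1+q)=2/(3-q)$, we obtain (2.13). ∎

*Proof of (2.14).* Fix $c\in\mathbb R$, and put $S_i=1/D_{i-1}+1/D_i$ and $G_i=S_i-c$. Since $p(H)$ is self-adjoint, (2.6) gives
$$\langle w_{i\pm1},p(H)w_i\rangle=\langle w_{i\pm1},w_i\rangle+o(1).$$
This symmetry of the orthogonality relations also underlies the estimates in [2, 14]. With (B.1) and (B.2) it yields
$$\begin{aligned}0&\le\Big|\frac{w_{i-1}}{D_{i-1}}+\frac{w_{i+1}}{D_i}-G_i\,p(H)w_i\Big|^2\\&\le S_i^2-\frac2{D_{i-1}}-\frac{2\theta_i}{D_i}-2G_i(S_i-2)+\eta^2G_i^2+o(1)\\&=c^2+4G_i-(1-\eta^2)G_i^2-\frac2{D_{i-1}}-\frac{2\theta_i}{D_i}+o(1).\end{aligned}$$
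The last expression is concave in $G_i$, whose mean tends to $G=2h-c$. Averaging and substituting $c=2h-G$ gives
$$0\le\eta^2G^2-4(h-1)G+4h^2-2h-2q/D.$$
Since $c$ was arbitrary, this holds for every real $G$. The discriminant condition is (2.14), also when $\eta=0$. ∎
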